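\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[]{The complexity of agnostically learning shallow neural networks from queries}
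\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A ReLU network with one hidden layer can be learned in polynomial time from an oracle that returns its exact values. If the labels are arbitrary and the learner has to match the best network up to an error $\varepsilon$, then the fastest query algorithm we know of takes time exponential in a power of $1/\varepsilon$, even for a single neuron with Gaussian inputs.

We remove this exponential dependence. Under every product distribution on $\R^d$, networks with one hidden layer, arbitrary width and norm at most $B$ can be learned agnostically from non-adaptive queries in time $\poly(d,B,1/\varepsilon)$. The same method learns halfspaces agnostically in time $\poly(d,1/\varepsilon)$, and intersections of $k$ halfspaces from correct labels in time $\poly(d,k,1/\varepsilon)$. For Lipschitz functions of $r$ linear forms of a Gaussian input, it takes time $\poly(d)\,\varepsilon^{-O(r)}$, and the exponent must grow linearly in $r$.
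\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}

Data are rarely generated exactly by the model that is fitted to them. Agnostic learning accounts for this by making no assumption on the labels. The learner has to find a predictor whose loss exceeds that of the best function in a given class by at most $\varepsilon$. For shallow neural networks of bounded norm, polynomially many examples carry enough information for this task, and the difficulty is computational. This paper asks whether the task can be solved in time polynomial in both the dimension $d$ and $1/\varepsilon$ when the learner may choose the points at which it sees labels. We show that it can, for every input distribution with independent coordinates.

Without such queries, there is strong evidence that the problem is intractable. For Gaussian inputs, statistical query algorithms need complexity $d^{\poly(1/\varepsilon)}$ to compete with one halfspace or one ReLU \cite{DKZ2020,GGK2020}. Similar bounds hold for all algorithms under subexponential hardness of learning with errors \cite{DKR2023}.

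Query access is the natural model when a trained predictor is to be copied or compressed. Chen, Klivans and Meka \cite{CKM2021} learn any ReLU network with one hidden layer under the Gaussian distribution in polynomial time from queries. Daniely and Granot \cite{DG2023} recover such networks exactly under a general position assumption, and Liu \cite{L2025} recovers separated directions in a sum of ridge functions from an oracle with small errors. These results assume that the oracle computes a function of the class, exactly or to high precision. They do not cover an oracle that is wrong on a constant fraction of the inputs.

For agnostic learning, Feldman \cite{F2009} showed that queries do not help if the input distribution is arbitrary, and asked whether they help for halfspaces under a fixed distribution. The closest earlier work is by Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ2024}, who showed that they do help under the Gaussian distribution. Their algorithm learns regular functions of $r$ linear forms, called multi-index models, in time $\poly(d)\,O(r)^{\poly(1/\varepsilon)}$. For one halfspace or one ReLU this is $\poly(d)\,2^{\poly(1/\varepsilon)}$, which leaves open whether a fully polynomial algorithm exists.

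On the Boolean cube, queries give polynomial algorithms for DNF formulas \cite{J1997} and, agnostically, for decision trees \cite{GKK2008}. For agnostic learning of halfspaces on the cube, we know of no earlier bound of smaller order than the $d^{\poly(1/\varepsilon)}$ of polynomial regression \cite{KKMS2008}. Gopalan, Klivans and Meka \cite{GKM2012} learn functions of $k$ halfspaces, including intersections, from correctly answered queries in time $(dk/\varepsilon)^{O(k)}$.

Our main result, Theorem \ref{thm:shallow}, is an agnostic learner for shallow networks of norm at most $B$ that runs in time $\poly(d,B,1/\varepsilon)$. It works under every product distribution, and the marginals need not be known. The width of the competing network is unrestricted, its neurons need not be separated, and each neuron may have its own unknown activation function. Corollary \ref{cor:halfspaces} deduces fully polynomial algorithms for agnostic learning of halfspaces and for learning intersections of arbitrarily many halfspaces. Theorem \ref{thm:index} makes the running time for multi-index models polynomial in $1/\varepsilon$ for every fixed $r$. The predictors we return are explicit and can be evaluated without the oracle, but they are not shallow networks. Proposition \ref{prop:proper} shows that insisting on an output from the class makes the problem NP-hard already for one ReLU.

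The algorithm does not look for the weights of the network. Split the coordinates into the first $j$ and the last $d-j$, and view a halfspace as a matrix indexed by the two parts. This matrix is close to one of low rank, because the first part matters only through a partial sum. We pass through the coordinates once and discard, at each $j$, the directions in which the label function has small singular values. The discarded parts are nearly orthogonal to every halfspace. Hence, if the labels correlate with a halfspace, they also correlate with the explicit function that is left at the end. Boosting then completes the proof.

Several ingredients are known. The pass through the coordinates is the sequential truncation used for tensor trains \cite{O2011} and for tomography of matrix product states \cite{CPF2010}. Bakshi et al.\ \cite{BBK2025} used it for agnostic improper learning of such states from quantum measurements. We carry it out with pairs of classical queries that share a suffix, as in the algorithms of Goldreich and Levin \cite{GL1989} and Kushilevitz and Mansour \cite{KM1993}. Rounding the partial sums of a halfspace is the idea behind \cite{GKM2012}. Our boosting step follows \cite{TTV2009,HKRR2018}, and the passage from correlations to losses follows \cite{F2012,GHKRW2023,CGKR2025}. All of these steps are proved below in the form that we need.

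Section \ref{se:networks} defines the networks and relates them to halfspaces. Section \ref{se:cuts} develops the low-rank structure. Section \ref{se:complexity} contains the algorithms, the main theorems and two lower bounds, and Section \ref{se:summary} lists some remaining questions.

We use the following notation.
\begin{itemize}
\item $\mu=\mu_1\otimes\cdots\otimes\mu_d$ is a product of Borel probability measures on $\R$, and $X\sim\mu$. All functions are real-valued and measurable.
\item $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the inner product and norm of $L^2(\mu)$, or of the $L^2$ space of a group of coordinates. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|_F$. For subspaces $V\subset U$, the orthogonal complement of $V$ in $U$ is $U\ominus V$.
\item $x_{\le j}=(x_1,\dots,x_j)$ and $x_{>j}=(x_{j+1},\dots,x_d)$. The corresponding $L^2$ spaces are $L^2_{\le j}$ and $L^2_{>j}$, with $L^2_{\le0}=L^2_{>d}=\R$. Thus $L^2(\mu)=L^2_{\le j}\otimes L^2_{>j}$.
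\item $\relu(t)=t_+=\max\{t,0\}$, $\clip(t)=\max\{-1,\min\{1,t\}\}$, and $\sgn(0)=1$.
\item $\poly(\cdot)$ denotes a polynomial with absolute degree and coefficients.
\end{itemize}

\section{Shallow neural networks}\label{se:networks}

We allow two kinds of neurons. Biases are absorbed into the activation function.

\begin{definition}[Neurons]\label{def:neuron}
A neuron is a function $\nu(x)=\sigma(w\cdot x)$, where $w\in\R^d$ and $\sigma:\R\to\R$ satisfy one of the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $\sigma$ is monotone and takes values in $[-1,1]$.
\item $\sigma$ is $1$-Lipschitz, $\operatorname{Var}(w\cdot X)\le1$, and $|\sigma(\E[w\cdot X])|\le1$.
\end{enumerate}
\end{definition}

\begin{definition}[Shallow networks]
For $B\ge1$, the class of shallow networks of norm at most $B$ is
\[
\mathcal N_B=\Big\{\sum_{i=1}^n a_i\nu_i \;\Big|\; n\in\N,\ \nu_1,\dots,\nu_n\text{ are neurons},\ \sum_{i=1}^n|a_i|\le B\Big\}.
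\]
\end{definition}

Condition (a) covers threshold, logistic and $\tanh$ units with weights and biases of any size. Condition (b) covers the ReLU and its usual variants. For example, if the coordinates of $X$ are centered and have variance at most one, then $\sum_i a_i\relu(w_i\cdot x+b_i)$ belongs to $\mathcal N_B$ whenever $\sum_i|a_i|\max\{|w_i|,|b_i|\}\le B$.

\begin{definition}[Functions of halfspaces]
A halfspace is a set $\{x\mid w\cdot x\in I\}$, where $w\in\R^d$ and $I$ is an open or closed half-line. We allow $w=0$, so that $\emptyset$ and $\R^d$ are halfspaces. For $k\in\N$, let $\mathcal G_k$ be the set of functions $G(\one_{H_1},\dots,\one_{H_k})$, where $H_1,\dots,H_k$ are halfspaces and $G:\{0,1\}^k\to[-1,1]$.
\end{definition}

A bounded function that is nearly orthogonal to all halfspaces is nearly orthogonal to all shallow networks. To see this, and at several later points, we use the inequality
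\begin{equation}\label{eq:tail}
(|s|-T)_+\le \frac{s^2}{4T},\qquad s\in\R,\ T>0 .
\end{equation}

\begin{lemma}\label{lem:networks}
Let $0<\gamma\le1$, and let $\rho:\R^d\to[-2,2]$ satisfy $|\ip{\rho}{\one_H}|\le\gamma$ for every halfspace $H$. Then $|\ip{\rho}{f}|\le3B\sqrt\gamma$ for every $f\in\mathcal N_B$.
\end{lemma}
\begin{proof}
It suffices to show $|\ip{\rho}{\nu}|\le3\sqrt\gamma$ for a neuron $\nu$. In case (a) of Definition \ref{def:neuron}, we have $\nu=-1+\int_{-1}^1\one_{\{\nu>t\}}\di t$, and every set $\{\nu>t\}$ is a halfspace. Hence $|\ip{\rho}{\nu}|\le3\gamma$.

In case (b), let $S=w\cdot X$ and $s_0=\E S$, and let $S_T$ be the point of $[s_0-T,s_0+T]$ nearest to $S$. Then
\[
\sigma(S_T)=\sigma(s_0)+\int_{s_0}^{s_0+T}\sigma'(t)\one_{\{S>t\}}\di t-\int_{s_0-T}^{s_0}\sigma'(t)\one_{\{S<t\}}\di t,
\]
while $\E|\sigma(S)-\sigma(S_T)|\le 1/(4T)$ by \eqref{eq:tail}. Therefore $|\ip{\rho}{\nu}|\le\gamma+2T\gamma+1/(2T)$. Choose $T=1/(2\sqrt\gamma)$.
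\end{proof}

\section{Low-rank approximation across cuts}\label{se:cuts}

The algorithm uses a finite-dimensional space of functions for each coordinate.

\begin{definition}[Local spaces]
A system of local spaces of size $q$ consists of subspaces $E_j\subset L^2(\mu_j)$ with $\dim E_j\le q$ for $j=1,\dots,d$. We put $E=E_1\otimes\cdots\otimes E_d\subset L^2(\mu)$.
\end{definition}

\begin{definition}[Compressible functions]\label{def:compressible}
A function has rank at most $R$ at the cut $j$ if it equals $\sum_{i=1}^R a_i(x_{\le j})b_i(x_{>j})$ for some $a_i\in L^2_{\le j}$ and $b_i\in L^2_{>j}$. Given local spaces, $R\in\N$ and $0\le\eta\le1$, we call $g\in L^2(\mu)$ $(R,\eta)$-compressible if
\begin{enumerate}[label=(\alph*)]
\item $\|g\|\le1$ and $\dist(g,E)\le\eta$,
\item for each $j=1,\dots,d$, there is a function $g_j$ of rank at most $R$ at the cut $j$ with $\|g-g_j\|\le\eta$.
\end{enumerate}
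\end{definition}

The approximations $g_j$ at different cuts may be unrelated, and they are never computed. For halfspaces we obtain them by rounding to quantiles.

\begin{definition}[Fine partitions]
Let $m\in\N$. A partition of $\R$ into at most $2m$ intervals, called cells, is $m$-fine for a probability measure if every cell is a single point or has mass at most $1/m$.
\end{definition}

Such a partition always exists. If $F$ is the distribution function, take the points $\inf\{t\mid F(t)\ge i/m\}$ for $i=1,\dots,m-1$, together with the open intervals that remain.

\begin{lemma}\label{lem:halfspace}
Let $k,m\in\N$ with $m\ge4kd$. For each $j$, let $E_j$ be spanned by the indicators of the cells of an $m$-fine partition for $\mu_j$. Then every $g\in\mathcal G_k$ is $\big((2m)^k,\,2\sqrt{kd/m}\big)$-compressible.
\end{lemma}
\begin{proof}
Let $S$ and $S'$ be independent real random variables. Fix a representative in each cell of an $m$-fine partition for the law of $S$, and let $[S]$ be the representative of the cell containing $S$. For every $\lambda\in\R$ and every half-line $I$,
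\begin{equation}\label{eq:round}
\PP\big(\one_I(\lambda S+S')\ne\one_I(\lambda[S]+S')\big)\le\frac1m .
\end{equation}
Indeed, for fixed $S'$ the map $s\mapsto\one_I(\lambda s+S')$ is monotone and takes at most two values. It is therefore non-constant on at most one cell, and that cell is not a single point.

Write $g=G(\one_{H_1},\dots,\one_{H_k})$ with $H_i=\{x\mid w_i\cdot x\in I_i\}$. Clearly $\|g\|\le1$. Fix $j$ and split $w_i\cdot x=S_i(x_{\le j})+S_i'(x_{>j})$. Define $g_j$ by replacing every $S_i$ with $[S_i]$, using an $m$-fine partition for the law of $S_i$. By \eqref{eq:round} and a union bound, $\|g-g_j\|^2\le4k/m$. The function $g_j$ depends on $x_{\le j}$ only through $([S_1],\dots,[S_k])$, which takes at most $(2m)^k$ values. So its rank at the cut $j$ is at most $(2m)^k$.

Next, let $\Pi_j$ be the orthogonal projection of $L^2(\mu)$ onto $L^2_{\le j-1}\otimes E_j\otimes L^2_{>j}$. Replacing the coordinate $x_j$ by $[x_j]$ turns $g$ into a function in the range of $\Pi_j$. Thus \eqref{eq:round}, applied with $S=X_j$, gives $\|g-\Pi_jg\|^2\le4k/m$. The projections $\Pi_j$ commute, and their product is the projection onto $E$. Hence
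\[
\dist(g,E)^2=\sum_{j=1}^d\|\Pi_1\cdots\Pi_{j-1}(g-\Pi_jg)\|^2\le\frac{4kd}{m}.\qedhere
\]
\end{proof}

For multi-index models we use polynomials instead of step functions. Let $\mathcal P_{r,\ell}$ be the set of functions $x\mapsto Q(Wx)$, where $W\in\R^{r\times d}$ and $Q$ is a polynomial of degree at most $\ell$ in $r$ variables.

\begin{lemma}\label{lem:polynomial}
Let $\mu$ be the standard Gaussian measure, and let each $E_j$ consist of the polynomials of degree at most $\ell$. Then every $g\in\mathcal P_{r,\ell}$ with $\|g\|\le1$ is $\big(\binom{r+\ell}{r},0\big)$-compressible.
\end{lemma}
\begin{proof}
Since $g$ has degree at most $\ell$, it lies in $E$. Split $Wx=u(x_{\le j})+v(x_{>j})$. Taylor's formula $Q(u+v)=\sum_{|\alpha|\le\ell}u^\alpha\,\partial^\alpha Q(v)/\alpha!$ writes $g$ as a sum of $\binom{r+\ell}{r}$ products.
\end{proof}

We now describe the pass through the coordinates. For $\rho\in L^2(\mu)$ and $1\le j\le d$, define
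\begin{equation}\label{eq:A}
A_j:L^2_{\le j}\to L^2_{>j},\qquad (A_j\varphi)(z)=\E\big[\rho(X_{\le j},z)\,\varphi(X_{\le j})\big].
\end{equation}
The Hilbert--Schmidt norm of $A_j$ equals $\|\rho\|$. The next lemma shows that directions on which $A_j$ is small can be discarded. They may carry almost all of the norm of $\rho$, but they carry little of its correlation with any compressible function.

\begin{lemma}\label{lem:sweep}
Let $\|\rho\|\le1$, $\tau>0$ and $V_0=\R$. For $j=1,\dots,d$, let $V_j$ be a subspace of $U_j=V_{j-1}\otimes E_j\subset L^2_{\le j}$ such that
\begin{equation}\label{eq:discard}
\|A_j\varphi\|\le\tau\|\varphi\|\qquad\text{for all }\varphi\in U_j\ominus V_j .
\end{equation}
Let $P_d$ be the orthogonal projection of $L^2(\mu)$ onto $V_d$. Then every $(R,\eta)$-compressible function $g$ satisfies
\[
|\ip{\rho-P_d\rho}{g}|\le2d\tau\sqrt R+2\eta\sqrt d .
\]
\end{lemma}
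\begin{proof}
Let $P_j$ and $Q_j$ be the orthogonal projections of $L^2(\mu)$ onto $V_j\otimes L^2_{>j}$ and $U_j\otimes L^2_{>j}$, respectively. Then $P_0$ is the identity, and the ranges of $P_0,Q_1,P_1,\dots,Q_d,P_d$ form a decreasing chain. We obtain the orthogonal decomposition
\[
\rho-P_d\rho=\rho_0+\sum_{j=1}^d\rho_j,\qquad \rho_0=\sum_{j=1}^d(P_{j-1}-Q_j)\rho,\qquad \rho_j=(Q_j-P_j)\rho .
\]
In particular, $\sum_{j=0}^d\|\rho_j\|^2\le1$.

The range of $P_{j-1}-Q_j$ is $V_{j-1}\otimes E_j^\perp\otimes L^2_{>j}$, which is orthogonal to $E$. Hence $\rho_0\perp E$, and $|\ip{\rho_0}{g}|\le\eta$.

Now let $j\ge1$. For $a\in L^2_{\le j}$, write $a'$ for its projection onto $U_j\ominus V_j$. For every $b\in L^2_{>j}$, condition \eqref{eq:discard} gives
\[
|\ip{\rho_j}{a\otimes b}|=|\ip{\rho}{a'\otimes b}|=|\ip{A_ja'}{b}|\le\tau\|a\|\|b\| .
\]
Take $g_j$ from Definition \ref{def:compressible}, and write it as a sum of at most $R$ terms $a_i\otimes b_i$ with orthonormal $a_i$. Then $\sum_i\|b_i\|^2=\|g_j\|^2\le4$, so $|\ip{\rho_j}{g_j}|\le2\tau\sqrt R$ by the Cauchy--Schwarz inequality. Consequently,
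\[
|\ip{\rho_j}{g}|\le2\tau\sqrt R+\eta\|\rho_j\| .
\]
Summing over $j$ and using $\sum_{j=1}^d\|\rho_j\|\le\sqrt d$ proves the claim.
\end{proof}

\section{Computational complexity of learning from queries}\label{se:complexity}

A labeling is a Markov kernel that assigns to each $x\in\R^d$ the law of a real label. It may be deterministic, and we assume no relation between it and any network. We write $Y$ for the label of $X$ and $y(x)$ for the mean label at $x$. The losses of a function $h$ are
\[
\mathcal L(h)=\E\big[(Y-h(X))^2\big],\qquad \err(h)=\PP(h(X)\ne Y).
\]

\begin{definition}[Query algorithms]
A query algorithm may draw independent points from $\mu$ and may request an independent label at any point. Each such request, arithmetic operation, comparison and square root takes unit time. The output is a program that computes a function on $\R^d$ without further requests. A bound on the running time also bounds the time for one evaluation of this program.
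\end{definition}

\begin{definition}[Paired queries]
A pair at the cut $j$ consists of the points $X$ and $(X'_{\le j},X_{>j})$ together with their labels, where $X,X'\sim\mu$ are independent. An algorithm uses paired queries if it obtains all its labels from independent pairs, whose number and cuts are fixed in advance.
\end{definition}

Paired queries are non-adaptive, and each queried point has law $\mu$. They suffice to find the subspaces of Lemma \ref{lem:sweep}. In the next two lemmas, the algorithm is given an orthonormal basis of each local space, and an evaluation of a basis function counts as one step.

\begin{lemma}\label{lem:weak}
Fix local spaces of size $q$, let $R\in\N$, and let $\beta,\delta\in(0,1)$. There is an algorithm with paired queries and running time $\poly(d,q,R,1/\beta,1/\delta)$ that returns a function $\psi:\R^d\to[-1,1]$ with the following property. Suppose the labels lie in $[-1,1]$ and have mean $\rho(x)$ at $x$, and suppose $|\ip{\rho}{g}|\ge\beta$ for some $\big(R,\beta/(8\sqrt d)\big)$-compressible $g$. Then, with probability at least $1-\delta$,
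\[
|\ip{\rho}{\psi}|\ge\beta^2/4 .
\]
\end{lemma}
\begin{proof}
Put
\[
\tau=\frac{\beta}{8d\sqrt R},\qquad D=\frac4{\tau^2},\qquad N=\Big\lceil\frac{64\,d\,q^2D^2}{\delta\tau^4}\Big\rceil .
\]
Starting from $V_0=\R$, we construct orthonormal bases of spaces $V_j$ that satisfy \eqref{eq:discard} and $\dim V_j\le D$.

\emph{Estimating a Gram matrix.} Suppose a basis of $V_{j-1}$ has been found. Its products with the basis of $E_j$ form a basis $\varphi_1,\dots,\varphi_n$ of $U_j$ with $n\le qD$. This basis is orthonormal because $\mu$ is a product measure, and we use it to identify $U_j$ with $\R^n$. With $A_j$ as in \eqref{eq:A}, the matrix $M_{ab}=\ip{A_j\varphi_a}{A_j\varphi_b}$ is positive semidefinite, and $\operatorname{tr}M\le\|\rho\|^2\le1$.

Draw a pair at the cut $j$, with labels $Z$ and $Z'$, and form the matrix
\[
K_{ab}=ZZ'\,\varphi_a(X_{\le j})\,\varphi_b(X'_{\le j}).
\]
Conditioning on $X_{>j}$ shows that $\E K=M$. The functions $\varphi_a$ may take very large values. However, the labels are bounded and the two prefixes are independent, so
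\[
\E K_{ab}^2\le\|\varphi_a\|^2\|\varphi_b\|^2=1 .
\]
Let $\widehat M$ be the symmetric part of the average of $N$ fresh copies of $K$. Then $\E\|\widehat M-M\|_F^2\le n^2/N$. By Markov's inequality,
\begin{equation}\label{eq:estimate}
\|\widehat M-M\|_F\le\tau^2/8
\end{equation}
with probability at least $1-\delta/d$, conditionally on the earlier steps. We analyze the algorithm on the event that \eqref{eq:estimate} holds at every step.

\emph{Choosing the subspace.} Each rotation of the classical Jacobi method multiplies the squared Frobenius norm of the off-diagonal part of a symmetric matrix by at most $1-2/n^2$ when $n\ge2$ \cite[Section 8.5]{GV2013}. Since $\|\widehat M\|_F\le2$, we find with $O(n^2\log(1/\tau))$ rotations an orthonormal basis in which this part of $\widehat M$ has norm at most $\tau^2/8$. Deleting it leaves a matrix $\widetilde M$ with known eigenvectors and $\|\widetilde M-M\|_F\le\tau^2/4$.

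Let $V_j$ be spanned by the eigenvectors of $\widetilde M$ with eigenvalue greater than $\tau^2/2$. A unit vector $\varphi\in U_j\ominus V_j$ satisfies $\|A_j\varphi\|^2=\varphi^TM\varphi\le3\tau^2/4$, which gives \eqref{eq:discard}. A unit vector $\varphi\in V_j$ satisfies
\begin{equation}\label{eq:kept}
\|A_j\varphi\|^2=\varphi^TM\varphi\ge\tau^2/4 .
\end{equation}
Since $\operatorname{tr}M\le1$, this implies $\dim V_j\le D$. If the computed space ever has dimension $0$ or more than $D$, the algorithm returns $\psi=0$.

Each basis function of $V_j$ is a known linear combination of products of basis functions of $V_{j-1}$ and $E_j$. All of them can therefore be evaluated at a point, one cut after another, in $O(dqD^2)$ steps.

\emph{The output.} Lemma \ref{lem:sweep} gives $|\ip{P_d\rho}{g}|\ge\beta-\beta/4-\beta/4$, and hence $\|P_d\rho\|\ge\beta/2$. In particular, none of the spaces $V_j$ is zero. The operator $A_d$ takes values in $\R$ and is injective on $V_d$ by \eqref{eq:kept}. So $V_d$ is spanned by one function $\varphi$ with $\|\varphi\|=1$, and $|\ip{\rho}{\varphi}|\ge\beta/2$. The algorithm returns $\psi=\clip(\beta\varphi)$, using the first basis function of $V_d$. By \eqref{eq:tail}, we have $|\beta\varphi-\psi|\le\beta^2\varphi^2/4$ pointwise. Since $|\rho|\le1$, we conclude that $|\ip{\rho}{\psi}|\ge\beta^2/2-\beta^2/4$.
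\end{proof}

We apply this lemma repeatedly to the residual of a predictor. The goal is the following property, which combines multiaccuracy \cite{HKRR2018} with two tests of calibration.

\begin{definition}[Accurate predictors]
Let $\mathcal G\subset L^2(\mu)$ and $\gamma>0$. A function $p:\R^d\to[-1,1]$ is $\gamma$-accurate for $\mathcal G$ if
\[
|\ip{y-p}{g}|\le\gamma\qquad\text{for all }g\in\mathcal G\cup\{p,\sgn p\}.
\]
\end{definition}

\begin{lemma}\label{lem:boost}
Fix local spaces of size $q$, let $R\in\N$, and let $\gamma,\delta\in(0,1)$. There is an algorithm with paired queries and running time $\poly(d,q,R,1/\gamma,1/\delta)$ with the following property. For every labeling with values in $[-1,1]$, with probability at least $1-\delta$, its output is $\gamma$-accurate for the class of all $\big(R,\gamma/(16\sqrt d)\big)$-compressible functions.
\end{lemma}
\begin{proof}
Let $\theta=\gamma^2/24$ and $p_0=0$. In round $t=0,1,\dots$, run Lemma \ref{lem:weak} with $\beta=\gamma/2$, replacing a label $Y$ at a point $x$ by $(Y-p_t(x))/2$. Call the result $\psi_t$. From fresh labeled points, estimate $\ip{y-p_t}{u}$ up to an error $\theta$ for the six functions
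\[
u\in\{\pm\psi_t,\ \pm p_t,\ \pm\sgn p_t\}.
\]
If all estimates are smaller than $2\theta$, return $p_t$. Otherwise, choose a function $u$ whose estimate is at least $2\theta$, and set $p_{t+1}=\clip(p_t+\theta u)$.

We allow $J=\lfloor\theta^{-2}\rfloor+1$ rounds. By Lemma \ref{lem:weak} and Hoeffding's inequality, each round can be run in polynomial time with failure probability at most $\delta/J$. Assume that no round fails. In an update we have $\ip{y-p_t}{u}\ge\theta$ and $|u|\le1$. Since $|y|\le1$, clipping does not increase the distance to $y$, so
\[
\|y-p_{t+1}\|^2\le\|y-p_t\|^2-2\theta\ip{y-p_t}{u}+\theta^2\le\|y-p_t\|^2-\theta^2 .
\]
As $\|y-p_0\|^2\le1$, the algorithm returns within $J$ rounds.

At that time, $|\ip{y-p_t}{u}|<3\theta=\gamma^2/8$ for all six functions. This gives the conditions on $p_t$ and $\sgn p_t$. If a compressible $g$ had $|\ip{y-p_t}{g}|>\gamma$, then Lemma \ref{lem:weak} would give $|\ip{y-p_t}{\psi_t}|\ge\beta^2/2=\gamma^2/8$, a contradiction.

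Finally, $p_t(x)$ is evaluated in polynomial time by computing $p_0(x),\dots,p_t(x)$ in order. The points used in a round do not depend on earlier rounds, so all pairs can be requested at the start.
\end{proof}

Accuracy implies guarantees for regression and for classification.

\begin{lemma}\label{lem:loss}
Suppose the labels lie in $[-1,1]$, and let $p$ be $\gamma$-accurate for $\{f\}$, where $f\in L^2(\mu)$.
\begin{enumerate}[label=(\alph*)]
\item $\mathcal L(p)\le\mathcal L(f)+4\gamma$.
\item If the labels and $f$ take values in $\{-1,1\}$, then $\err(\sgn p)\le\err(f)+\gamma$.
\item If the labels take values in $\{-1,1\}$, then $\err(\sgn p)\le\E[(1-Yf(X))_+]+2\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the argument $X$. For all $h\in L^2(\mu)$,
\begin{equation}\label{eq:square}
\mathcal L(h)-\mathcal L(f)=2\,\E[(Y-h)(f-h)]-\|f-h\|^2 .
\end{equation}
Taking $h=p$ proves (a). For labels in $\{-1,1\}$, we have
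\begin{equation}\label{eq:err}
2\err(\sgn p)=1-\E[Y\sgn p]\le1-\E|p|+\gamma .
\end{equation}
In the situation of (b), $\E|p|\ge\E[pf]\ge\E[Yf]-\gamma=1-2\err(f)-\gamma$, and the claim follows.

For (c), use $\E|p|\ge\E[p^2]\ge\E[Yp]-\gamma$ in \eqref{eq:err} to obtain $2\err(\sgn p)\le\E[1-Yp]+2\gamma$. Since $0\le1-Yp\le2$ and $(1-Yp)Yf=(Y-p)f$,
\[
\E[1-Yp]=\E[(1-Yp)(1-Yf)]+\ip{y-p}{f}\le2\,\E[(1-Yf)_+]+\gamma .\qedhere
\]
\end{proof}

\subsection{The case of shallow networks}

For functions of halfspaces, the local spaces can be built from unlabeled points, so the algorithm needs no description of $\mu$.

\begin{lemma}\label{lem:unknown}
Let $k\in\N$ and $\gamma,\delta\in(0,1)$. There is an algorithm with paired queries and running time $(2kd/\gamma)^{O(k)}\poly(1/\delta)$ with the following property. For every product measure $\mu$ and every labeling with values in $[-1,1]$, its output is $\gamma$-accurate for $\mathcal G_k$ with probability at least $1-\delta$.
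\end{lemma}
\begin{proof}
Let $m=\lceil4096\,kd^2/\gamma^2\rceil$. Let $N$ bound the number of points drawn by the algorithm of Lemma \ref{lem:boost} with $q=2m$, $R=(2m)^k$, accuracy $\gamma/2$ and failure probability $\delta/3$. This bound does not depend on the measure. Put
\[
\zeta=\frac1{dm}\min\Big\{\frac\gamma8,\frac\delta{3N}\Big\}.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{M1990} states that an empirical distribution function of $n$ points has uniform error greater than $t$ with probability at most $2e^{-2nt^2}$. So $O(\zeta^{-2}\log(6d/\delta))$ points give empirical marginals $\widehat\mu_j$ such that, with probability at least $1-\delta/3$,
\[
|\widehat\mu_j(I)-\mu_j(I)|\le\zeta\qquad\text{for all $j$ and all intervals $I$}.
\]
Fix such marginals, and compute an $m$-fine partition for each $\widehat\mu_j$.

For the analysis, define a measure $\widetilde\mu_j$ as follows. It gives each cell $I$ the mass $\widehat\mu_j(I)$. On $I$, it is proportional to $\mu_j$ if $\mu_j(I)>0$, and it equals $\widehat\mu_j$ otherwise. The total variation distance between $\widetilde\mu_j$ and $\mu_j$ is at most $m\zeta$. Hence the distance between $\widetilde\mu=\bigotimes_j\widetilde\mu_j$ and $\mu$ is at most $dm\zeta$.

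The partition is $m$-fine for $\widetilde\mu_j$. The known functions $\one_I/\sqrt{\widehat\mu_j(I)}$, for the cells with $\widehat\mu_j(I)>0$, form an orthonormal basis of the associated local space in $L^2(\widetilde\mu_j)$. Moreover, $2\sqrt{kd/m}\le(\gamma/2)/(16\sqrt d)$. By Lemmas \ref{lem:halfspace} and \ref{lem:boost}, a run on points from $\widetilde\mu$ would return, with probability at least $1-\delta/3$, a function $p$ that is $\gamma/2$-accurate for $\mathcal G_k$ under $\widetilde\mu$.

We run the same algorithm on points from $\mu$. The two runs can be coupled to agree except with probability $Ndm\zeta\le\delta/3$. All integrands in the definition of accuracy are bounded by $2$ in absolute value. Replacing $\widetilde\mu$ by $\mu$ therefore changes their integrals by at most $4dm\zeta\le\gamma/2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:shallow}
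Let $d\in\N$, $B\ge1$ and $\varepsilon,\delta\in(0,1)$. There are algorithms with paired queries and running time $\poly(d,B,1/\varepsilon,1/\delta)$ that achieve the following with probability at least $1-\delta$, for every product measure $\mu$ on $\R^d$.
\begin{enumerate}[label=(\alph*)]
\item For every labeling with $\E Y^4\le B^4$, the output $h:\R^d\to\R$ satisfies
\[
\mathcal L(h)\le\inf_{f\in\mathcal N_B}\mathcal L(f)+\varepsilon .
\]
\item For every labeling with values in $\{-1,1\}$, the output $h:\R^d\to\{-1,1\}$ satisfies $\err(h)\le\err(f)+\varepsilon$ for all $f\in\mathcal N_B$ with values in $\{-1,1\}$, as well as
\[
\err(h)\le\inf_{f\in\mathcal N_B}\E\big[(1-Yf(X))_+\big]+\varepsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $T=B^2\sqrt{2/\varepsilon}\ge B$ and $Y_T=T\clip(Y/T)$. Then $\E[(Y-Y_T)^2]\le\E Y^4/T^2\le\varepsilon/2$. Apply Lemma \ref{lem:unknown} to the labels $Y_T/T$ with $k=1$ and $\gamma=(\varepsilon/(16T^2))^2$. Let $p$ be the result, and return $h=Tp$.

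Assume that $p$ is $\gamma$-accurate, and let $\rho(x)$ be the mean of $Y_T/T-p(x)$ at $x$. For $f\in\mathcal N_B$, Lemma \ref{lem:networks} gives
\[
\E[(Y_T-h)(f-h)]=T\ip{\rho}{f}-T^2\ip{\rho}{p}\le3TB\sqrt\gamma+T^2\gamma\le4T^2\sqrt\gamma=\frac\varepsilon4 .
\]
The identity \eqref{eq:square} holds for all square-integrable labels. Together with $2ab-b^2\le a^2$, it yields
\[
\mathcal L(h)-\mathcal L(f)\le\frac\varepsilon2+2\,\E[(Y-Y_T)(f-h)]-\|f-h\|^2\le\frac\varepsilon2+\E[(Y-Y_T)^2]\le\varepsilon .
\]

(b) Apply Lemma \ref{lem:unknown} with $k=1$ and $\gamma=(\varepsilon/(6B))^2$. By Lemma \ref{lem:networks}, the result $p$ is $\varepsilon/2$-accurate for $\mathcal N_B$. Return $h=\sgn p$, and use parts (b) and (c) of Lemma \ref{lem:loss}.
\end{proof}

\begin{corollary}\label{cor:halfspaces}
Under every product measure on $\R^d$, the following tasks can be solved with paired queries, with probability at least $1-\delta$.
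\begin{enumerate}[label=(\alph*)]
\item For arbitrary labels in $\{-1,1\}$, find $h$ with $\err(h)\le\inf_H\err(2\cdot\one_H-1)+\varepsilon$, where $H$ ranges over all halfspaces, in time $\poly(d,1/\varepsilon,1/\delta)$.
\item If the label is $1$ on an intersection of $k$ halfspaces and $-1$ elsewhere, find $h$ with $\err(h)\le\varepsilon$ in time $\poly(d,k,1/\varepsilon,1/\delta)$.
\item If the label is $\sgn(a_0+\sum_i a_i\one_{H_i})$ for halfspaces $H_i$ and integers $a_i$ with $\sum_{i\ge0}|a_i|\le A$, find $h$ with $\err(h)\le\varepsilon$ in time $\poly(d,A,1/\varepsilon,1/\delta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $2\cdot\one_H-1$ is a neuron, so (a) follows from Theorem \ref{thm:shallow}(b) with $B=1$. In (c), the network $f=1+2a_0+2\sum_ia_i\one_{H_i}$ lies in $\mathcal N_{2A+1}$ and satisfies $Yf(X)\ge1$. The second guarantee of Theorem \ref{thm:shallow}(b) then gives the claim. Part (b) is the case $a_0=-k$ and $a_1=\dots=a_k=1$.
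\end{proof}

\begin{remark}
Theorem \ref{thm:shallow} and Corollary \ref{cor:halfspaces} apply to the standard Gaussian measure and to the uniform measures on $[0,1]^d$ and $\{0,1\}^d$. Neurons are preserved by invertible affine changes of variables, so the results also hold for a known invertible affine image of a product measure.

On $\{0,1\}^d$, a decision tree with $R$ leaves has rank at most $R$ at every cut. So does a branching program of width $R$ that reads $x_1,\dots,x_d$ once and in order. Lemmas \ref{lem:boost} and \ref{lem:loss}, with $E_j=L^2(\mu_j)$, therefore learn both classes agnostically in polynomial time under the uniform measure. For decision trees this recovers the theorem of \cite{GKK2008}.
\end{remark}

\subsection{The case of multi-index models}

We turn to functions that depend nonlinearly on several linear forms. An example is a network of any depth whose first hidden layer has $r$ neurons.

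\begin{theorem}\label{thm:index}
Let $d,r,\ell,k\in\N$ and $\varepsilon,\delta\in(0,1)$. Consider one of the following two settings.
\begin{enumerate}[label=(\alph*)]
\item $\mu$ is standard Gaussian, $\mathcal G=\mathcal P_{r,\ell}$, and the running time is $\poly\big(d,\binom{r+\ell}{r},1/\varepsilon,1/\delta\big)$.
\item $\mu$ is any product measure, $\mathcal G=\mathcal G_k$, and the running time is $(2kd/\varepsilon)^{O(k)}\poly(1/\delta)$.
\end{enumerate}
There is an algorithm with paired queries and this running time with the following property. For every labeling with values in $[-1,1]$, with probability at least $1-\delta$, its output $p$ satisfies
\[
\mathcal L(p)\le\mathcal L(f)+\varepsilon+8\dist(f,\mathcal G)\qquad\text{for all }f:\R^d\to[-1,1].
\]
If the labels and $f$ take values in $\{-1,1\}$, then also $\err(\sgn p)\le\err(f)+\varepsilon+2\dist(f,\mathcal G)$.
\end{theorem}
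\begin{proof}
We compute a function $p$ that is $\varepsilon/4$-accurate for $\mathcal G'=\{g\in\mathcal G\mid\|g\|\le1\}$. In case (b) this is Lemma \ref{lem:unknown}. In case (a) it follows from Lemmas \ref{lem:polynomial} and \ref{lem:boost}, with the normalized Hermite polynomials as bases and $q=\ell+1\le\binom{r+\ell}{r}$.

Let $f:\R^d\to[-1,1]$. We claim that $\dist(f,\mathcal G')=\dist(f,\mathcal G)$. In case (b) the two classes coincide. In case (a), any $g\in\mathcal G$ can be replaced by the projection of $f$ onto the span of $g$, which lies in $\mathcal G'$. Since $\|y-p\|\le2$, it follows that $|\ip{y-p}{f}|\le\varepsilon/4+2\dist(f,\mathcal G)$. Lemma \ref{lem:loss} completes the proof.
\end{proof}

\begin{corollary}\label{cor:lipschitz}
Let $\mu$ be standard Gaussian, let $L\ge1$, and let the labels lie in $[-1,1]$. In time $\poly(d,1/\delta)\,(2L/\varepsilon)^{O(r)}$, one can find $p$ such that, with probability at least $1-\delta$, we have $\mathcal L(p)\le\mathcal L(f)+\varepsilon$ for every $L$-Lipschitz function $f:\R^d\to[-1,1]$ that depends on at most $r$ linear forms.
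\end{corollary}
\begin{proof}
Let $f=\sum_{i\ge0}f_i$ be the decomposition of $f$ by Hermite degree. After a rotation, $f$ depends on at most $r$ coordinates, and then so does every $f_i$. Since $\sum_i i\|f_i\|^2=\E|\nabla f(X)|^2\le L^2$, we obtain $\dist(f,\mathcal P_{r,\ell})\le L/\sqrt\ell$. Apply Theorem \ref{thm:index}(a) with accuracy $\varepsilon/2$ and $\ell=\lceil(16L/\varepsilon)^2\rceil$, and use $\binom{r+\ell}{r}\le(\ell+1)^r$.
\end{proof}

\begin{remark}
The number $\binom{r+\ell}{r}$ is the dimension of the space in which one would run polynomial regression if the $r$ linear forms were known. With queries, not knowing them thus costs only a polynomial overhead. We also have $\binom{r+\ell}{r}\le(r+1)^\ell$, so for large $r$ Theorem \ref{thm:index} retains a bound of the form obtained in \cite{DKKTZ2024}. Part (b) of the theorem extends the bound of \cite{GKM2012} to arbitrary labels.
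\end{remark}

\subsection{Two lower bounds}

The exponent in Corollary \ref{cor:lipschitz} must grow linearly in $r$. This follows from the classical argument of placing signed hat functions where an algorithm has not looked, which is applied to neural networks in \cite{BGV2023,LGP2024}.

\begin{proposition}\label{prop:hat}
Let $\mu$ be standard Gaussian, $r\le d$, $M\in\N$ and $\varepsilon<(8rM)^{-2}$. For every algorithm that requests at most $M^r/2$ labels, there is a $1$-Lipschitz function $f:\R^d\to[-1,1]$ of $x_1,\dots,x_r$ with the following property. On the labels $Y=f(X)$, the output $h$ satisfies $\mathcal L(h)\le\varepsilon$ with probability at most $1/2$.
\end{proposition}
\begin{proof}
Let $\Phi$ be the standard normal distribution function. The map $u(x)=(\Phi(x_1),\dots,\Phi(x_r))$ is $1$-Lipschitz, and $u(X)$ is uniform on $[0,1]^r$. Divide this cube into $M^r$ cubes $C$ of side $1/M$, and let $\vartheta_C(x)$ be the distance from $u(x)$ to $\R^r\setminus C$. For every choice of signs $s=(s_C)$, the function $f_s=\sum_Cs_C\vartheta_C$ is $1$-Lipschitz and bounded by one.

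On a fraction $(1-1/(2r))^r\ge1/2$ of each cube, the distance to its complement is at least $1/(4rM)$. Hence $\|\vartheta_C\|^2\ge\frac12M^{-r}(4rM)^{-2}$.

Fix the randomness of the algorithm. Given $s$, obtain $s'$ by reversing the signs of all hats that vanish at every queried point. The algorithm sees the same labels for $f_s$ and $f_{s'}$. So it returns the same $h$, and $s\mapsto s'$ is an involution. At least $M^r/2$ signs are reversed, which gives $\|f_s-f_{s'}\|\ge1/(4rM)>2\sqrt\varepsilon$. Thus the algorithm fails on at least one of the two functions. Averaging over $s$ and over the randomness proves the claim.
\end{proof}

The second bound explains why we allow outputs from outside the class.

\begin{proposition}\label{prop:proper}
Let $\mu$ be standard Gaussian and $\mathcal R=\{a\,\relu(w\cdot x)\mid|a|\le1,\ |w|=1\}$. Suppose a query algorithm with running time $\poly(d,1/\varepsilon)$ returns, for every labeling with values in $[-1,1]$ and with probability at least $2/3$, the parameters of some $h\in\mathcal R$ with $\mathcal L(h)\le\inf_{f\in\mathcal R}\mathcal L(f)+\varepsilon$. Then the clique number of a graph can be computed in randomized polynomial time in the same model of computation.
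\end{proposition}
\begin{proof}
Take a graph on $\{1,\dots,d\}$ with clique number $\omega\ge2$. With sums over its edges, put
\[
F(x)=\sum_{\{i,j\}}(x_i^2-1)(x_j^2-1),\qquad Q(w)=\sum_{\{i,j\}}w_i^2w_j^2 .
\]
The Motzkin--Straus theorem \cite{MS1965} gives $\max_{|w|=1}Q(w)=Q^*$, where $Q^*=\frac12(1-1/\omega)\in[\frac14,\frac12]$.

Let $|w|=1$ and $Z=w\cdot X$, and let $\He_4(t)=t^4-6t^2+3$. The generating function of the Hermite polynomials gives $\E[F(X)\mid Z]=Q(w)\He_4(Z)$. Moreover, $\E[Z_+\He_4(Z)]=(8-12+3)/\sqrt{2\pi}$. Hence $\E[F(X)Z_+]=-Q(w)/\sqrt{2\pi}$.

Run the algorithm on the labels $Y=\clip(F(X)/T)$, with $T=d^7$ and $\varepsilon=d^{-17}$. Put $\kappa(w)=\E[YZ_+]$. By \eqref{eq:tail}, $\|F-T\clip(F/T)\|\le\|F^2\|/(4T)=O(d^{-3})$. Therefore, uniformly in $w$,
\[
\sqrt{2\pi}\,T\kappa(w)=-Q(w)+O(d^{-3}).
\]
The loss of $a\,\relu(w\cdot x)$ is $\E Y^2-2a\kappa(w)+a^2/2$. Its minimum over $a$ is $\E Y^2-2\kappa(w)^2$, attained at $a=2\kappa(w)$, which lies in $[-1,1]$ for large $d$. On success, the returned direction $\widehat w$ thus satisfies $\kappa(\widehat w)^2\ge\max_w\kappa(w)^2-\varepsilon/2$. Since $T^2\varepsilon=d^{-3}$, this gives $Q(\widehat w)^2\ge(Q^*)^2-O(d^{-3})$, and hence $0\le Q^*-Q(\widehat w)\le O(d^{-3})$. The possible values of $Q^*$ are at least $1/(2d^2)$ apart, so $Q(\widehat w)$ determines $\omega$ for large $d$.
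\end{proof}

\section{Summary and future work}\label{se:summary}

Under any product distribution, shallow networks of norm at most $B$ can be learned agnostically from queries in time $\poly(d,B,1/\varepsilon)$, whatever their width. The only access needed beyond random examples is to pairs of examples that share their last coordinates. The same access gives fully polynomial algorithms for agnostic learning of halfspaces and for learning their intersections. For Gaussian Lipschitz models with $r$ indices, it gives the optimal order $\Theta(r)$ for the exponent of $1/\varepsilon$.

We leave the following questions open.
\begin{enumerate}
\item The proofs use independence of the coordinates, and some assumption on the distribution is needed for queries to help \cite{F2009}. Does Theorem \ref{thm:shallow} hold for all log-concave distributions?
\item We have not optimized the degrees of the polynomials, and they are large. Can the running time be made nearly linear in $d$ while staying polynomial in $B/\varepsilon$?
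\item For intersections of $k$ halfspaces, our running time is polynomial in $k$ when the labels are correct, but exponential in $k$ when the optimal error is to be matched on arbitrary labels. Is this difference necessary?
\end{enumerate}

\end{document}
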